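# Stacking Arbitrary Estimators without Sample Splitting: Optimal Rates and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex aggregation, or stacking, of $M$ arbitrary estimators of a Gaussian mean in $\mathbb R^n$, when the estimators and their weights are computed from the same observation. For polynomially many bounded estimators, we show that the optimal excess squared error is $\min\{M\sqrt n,\,n^{3/4}\}$ up to logarithmic factors. We attain this rate with a polynomial-time algorithm that treats the estimators as black boxes.

*keywords: aggregation, stacking, oracle inequalities, denoising, minimax rates.*

## 1 Introduction

A weighted average of several estimators is often more accurate than any one of them. The weights are usually fitted on held-out data, but many problems have nothing to hold out. Consider a laboratory that records one noisy image of a specimen. It has several denoisers, such as wavelet thresholding, patch matching and a pretrained network. It has no clean image and no second exposure, and it knows nothing about how stable the denoisers are. Two questions arise:

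- How close can the laboratory come to the best weighted average of its denoisers, each applied to the full image?
- Can it find suitable weights efficiently, only by running the denoisers?

When the candidates are fixed vectors, the answer is classical (Nemirovski, 2000; Tsybakov, 2003). When they depend on the data, the standard remedy is to turn the observation into two independent, noisier copies. This changes the benchmark, since the guarantee now refers to the candidates at a higher noise level, where they may perform much worse. Bellec (2018) asks whether dependence on the data raises the price of aggregation, and shows that it does not for affine estimators. Bellec and Zhang (2021) treat selection among Lipschitz estimators.

In this paper, we determine the price of convex aggregation with no assumption on the candidates other than boundedness. Up to logarithmic factors, the excess risk per coordinate is

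$$\min\{M/\sqrt n,\ n^{-1/4}\},\qquad\text{compared with}\qquad \min\{M/n,\ n^{-1/2}\}$$

for fixed candidates. Dependence on the data therefore reduces the effective sample size from $n$ to $\sqrt n$, and it moves the elbow from $M=n^{1/2}$ to $M=n^{1/4}$.

For the upper bound, we run an online learner along a chain of increasingly clean copies of the observation and keep its last weights. Online guarantees usually concern an average over rounds. We control the last round through a change of measure between consecutive copies. The algorithm runs each candidate at most $\lceil\sqrt n\rceil$ times. It also attains the optimal rate, up to a constant, for competing with the best single candidate.

For the lower bound, we concatenate a real linear code with random codes operating at capacity. The bound holds for every aggregation rule, including rules that know the candidates completely and have unlimited computing time.

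## 2 Preliminaries

We observe $Z=x+\xi$ with $\xi\sim\mathcal N(0,I_n)$. Any known noise level reduces to this case by scaling. Fix $B\ge1$ and let $\mathbb B=\{u\in\mathbb R^n:\|u\|\le B\sqrt n\}$. The unknown signal $x$ lies in $\mathbb B$, and the *candidates* are measurable maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb B$. For $\beta\in\mathbb R^M$ we write $f_\beta=\sum_i\beta_if_i$. Logarithms are natural, $\ell=\log n$, and $c,C$ are positive absolute constants that may change from line to line.

Besides textbook inequalities, we use the following facts.

**(F1)** Let $(U,v)\in\mathbb R^m\times\mathbb R$ take finitely many values, and let $z_t=\sqrt t\,U+\xi$ with independent standard Gaussian noise. Then

$$\frac{d}{dt}I(v;z_t)=\tfrac12\,\mathbb E\big\|\mathbb E[U\mid z_t,v]-\mathbb E[U\mid z_t]\big\|^2,\qquad \frac{d}{dt}\mathbb E\operatorname{Var}(v\mid z_t)=-\mathbb E\|\operatorname{Cov}(U,v\mid z_t)\|^2 .$$

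The first identity is the I-MMSE formula of Guo et al. (2005), applied to $I(U;z_t)-I(U;z_t\mid v)$. The second is the Itô isometry applied to the filtering equation of Fujisaki et al. (1972), by which the posterior mean of $v$ is a martingale with diffusion coefficient $\operatorname{Cov}(U,v\mid z_t)$.

**(F2)** For $a\ge b$, an $a\times b$ standard Gaussian matrix has smallest singular value at least $\sqrt a-\sqrt b-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001).

## 3 Problem Setup

For a set of weights $\Theta\subset\mathbb R^M$, the *price of aggregation* is

$$\Delta_n(\Theta)=\sup_{f_1,\dots,f_M}\ \inf_{\hat x}\ \sup_{x\in\mathbb B}\Big\{\mathbb E\|\hat x-x\|^2-\inf_{\beta\in\Theta}\mathbb E\|f_\beta(Z)-x\|^2\Big\}.$$

The estimator $\hat x$ may be randomized and may depend on the candidates in any way. The benchmark applies the candidates to the original observation $Z$.

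*Convex aggregation* corresponds to the probability simplex $\Theta=\mathcal S_M$. *Model selection aggregation* corresponds to its set of vertices $\Theta=\mathcal E_M$. Both prices are nondecreasing in $M$, and $\Delta_n(\mathcal S_M)\ge\Delta_n(\mathcal E_M)$.

| Benchmark | Fixed candidates | Arbitrary candidates |
|---|---|---|
| Best convex combination | $\min\{M,\sqrt n\}$ | $\min\{M\sqrt n,\ n^{3/4}\}$ |
| Best candidate | $\log M$ | $\sqrt n\log M$ |

*Table 1: The price for fixed $B$ and $M\le n^{O(1)}$. The first row omits logarithmic factors.*

We obtain lower bounds from priors. Let $(X,\beta)$ be a random pair in $\mathbb B\times\Theta$, independent of $\xi$, and let $Z=X+\xi$. Averaging over the pair shows that, for any candidates,

$$\Delta_n(\Theta)\ \ge\ \mathbb E\|\mathbb E[X\mid Z]-X\|^2-\mathbb E\|f_\beta(Z)-X\|^2. \tag{1}$$

## 4 Estimation and Optimality

### 4.1 Upper Bounds

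Normalize by $p_\beta=f_\beta/\sqrt n$ and $\mu=x/\sqrt n$. Starting from $Z_0=Z$, draw independent $g_j\sim\mathcal N(0,I_n)$ and set

$$Z_j=Z_{j-1}+\frac{g_j}{\sqrt n},\qquad y_j=\frac{Z_{j-1}}{\sqrt n}-g_j. \tag{2}$$

The Gaussian vectors $Z_1$ and $y_1$ are uncorrelated. Hence $y_1\sim\mathcal N(\mu,(1+1/n)I_n)$ is an independent label for $Z_1$. The observation $Z_0$, on which we have to perform well, has no such label.

Given a distribution $\nu$ on $\Theta$, predictions $p_\beta$ with mean $\bar p=\int p_\beta\,d\nu$, and a label $y$, we use one of two scores:

$$\text{quadratic: } s(\beta)=\|p_\beta-y\|^2-\|\bar p-y\|^2,\qquad \text{linear: } s(\beta)=2\langle p_\beta-\bar p,\ \bar p-y\rangle .$$

> **Algorithm 1: Aggregation along a noise chain**
>
> 1. **Inputs:** $Z$, a prior $\pi$ on $\Theta$, a score $s$, and a step size $\eta$. Set $\alpha=n^{-1/2}$ and $Q=\lceil\sqrt n\rceil$.
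> 2. Draw $T$ uniformly from $\{0,\dots,Q-1\}$, and generate $(Z_j,y_j)_{j\le T}$ by Eq. 2.
> 3. Set $\nu=\pi$. For $j=T,\dots,1$, compute $s$ from $p_\beta(Z_j)$ and $y_j$, let $\nu'\propto e^{-\eta s}\nu$, and set $\nu=(1-\alpha)\nu'+\alpha\pi$.
> 4. Return $\hat x=\int f_\beta(Z)\,d\nu(\beta)$.

We compare $\nu$ with a fixed distribution $\rho$ on $\Theta$. The regret $R$ and the slack $\varepsilon$ of one round are defined as follows.

- For the quadratic score, take $\eta=1/(20B^2)$. Let $R=\|\bar p-\mu\|^2-\int\|p_\beta-\mu\|^2d\rho$ and $\varepsilon=0$.
- For the linear score, take any $\eta>0$. Let $R=\|\bar p-\mu\|^2-\|\int p_\beta\,d\rho-\mu\|^2$ and $\varepsilon=24\eta B^4$.

**Lemma 4.1.** *Fix $\nu$, and fix vectors $\mu,p_\beta$ of norm at most $B$. If $y\sim\mathcal N(\mu,\sigma^2I_n)$ with $\sigma^2\le2$, and $\nu'\propto e^{-\eta s}\nu$, then*
$$\mathbb E\,\mathrm{KL}(\rho\|\nu')\le \mathrm{KL}(\rho\|\nu)-\eta R+\eta\varepsilon .$$

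Proof A.1. This is the usual analysis of exponential weights. The next lemma shows that mixing with the prior absorbs a multiplicative perturbation of the potential.

**Lemma 4.2.** *If $\nu=(1-\alpha)\nu'+\alpha\pi$ with $0<\alpha\le1/2$, then for every $u\ge0$,*
$$(1+u)\,\mathrm{KL}(\rho\|\nu)\le \mathrm{KL}(\rho\|\nu')+u\,\mathrm{KL}(\rho\|\pi)+u^2/\alpha+2\alpha .$$

Proof A.2. In our application, the perturbation is the likelihood ratio between the laws of $Z_1$ and $Z_0$.

**Lemma 4.3.** *Let $n\ge4$ and $H=\mathrm{KL}(\rho\|\pi)<\infty$. The regret $R$ of the final weights of Algorithm 1, evaluated at $Z$, satisfies*
$$n\,\mathbb ER\le\sqrt n\Big(\frac{2H+3}{\eta}+4B^2\Big)+n\varepsilon .$$

Proof A.3. We use three instances of the algorithm.

- **A1** uses the quadratic score and the uniform prior on $\mathcal S_M$.
- **A2** uses the linear score, the uniform prior on $\mathcal E_M$, and $\eta=B^{-2}\sqrt{(2\log M+3)/(24\sqrt n)}$.
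- **A3** uses the quadratic score and the uniform prior on $\mathcal E_M$.

**Theorem 4.1.** *For $n\ge4$, any candidates, and any $x\in\mathbb B$,*

$$\begin{aligned}
\textbf{A1:}\quad&\mathbb E\|\hat x-x\|^2\le\min_{\beta\in\mathcal S_M}\mathbb E\|f_\beta(Z)-x\|^2+B^2\sqrt n\,(40M\log n+64),\\
\textbf{A2:}\quad&\mathbb E\|\hat x-x\|^2\le\min_{\beta\in\mathcal S_M}\mathbb E\|f_\beta(Z)-x\|^2+14B^2n^{3/4}\sqrt{2\log M+3},\\
\textbf{A3:}\quad&\mathbb E\|\hat x-x\|^2\le\min_{i\le M}\ \mathbb E\|f_i(Z)-x\|^2+B^2\sqrt n\,(40\log M+64).
\end{aligned}$$

The theorem follows from Lemma 4.3. For A2 and A3, let $\rho$ be the minimizing weight vector, viewed as a distribution on the vertices, so that $H\le\log M$. For A1, let $\rho$ be uniform on $(1-1/n)\beta+\mathcal S_M/n$, where $\beta$ is the minimizer. Then $H=(M-1)\log n$, and the risk of each point of this set exceeds that of $\beta$ by at most $8B^2$.

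**Remark 4.1 (Computation).** Each instance evaluates each candidate at most $\lceil\sqrt n\rceil$ times and returns a convex combination of $f_1(Z),\dots,f_M(Z)$. A2 and A3 use $O(Mn^{3/2})$ further arithmetic operations. In A1, the distribution $\nu$ is a mixture of at most $Q$ densities on the simplex, each the exponential of a concave quadratic. Their integrals and first moments determine the output, and these can be computed to inverse-polynomial relative accuracy in randomized polynomial time (Lovász and Vempala, 2006).

### 4.2 Lower Bounds

We first reduce the lower bound to a statement about posterior covariances.

**Lemma 4.4.** *Let $X=(X_1,\dots,X_N)$ be a random vector divided into blocks, with $\|X\|\le\sqrt n/2$. Let $b\in[0,1]^k$ be random, and let $Z=X+\xi$ with $\xi$ independent of $(X,b)$. Let $\Gamma_j(Z)\in\mathbb R^k$ satisfy $\|\Gamma_j\|_\infty\le\gamma$, and put*
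$$W_j=\langle\Gamma_j,b\rangle,\qquad D_j=\operatorname{Cov}(X_j,W_j\mid Z).$$
*For $\kappa>0$, let $\chi$ be the indicator of the event that*
$$\max_j\operatorname{Var}(W_j\mid Z)\le\kappa\qquad\text{and}\qquad\sum_j\|D_j\|^2\le\frac{n\kappa^2}{16k^2\gamma^2}.$$
*Then $\Delta_n(\mathcal S_{k+1})\ge\kappa^{-1}\,\mathbb E\big[\chi\sum_j\|D_j\|^2\big]$.*

Proof A.4. Each block will carry one symbol $v$, from an alphabet of size $q$, through a random code.

The codebook $\mathcal C=(U_{v,s})$ has $S$ words for each symbol, all independent and uniform on $\{\pm1\}^m$. To send $v$, choose $s$ uniformly, let $U=U_{v,s}$, and observe $z=\sqrt t\,U+\xi$, where $t\in[1/6,1/4]$. Let $\varphi$ be the standard Gaussian density, and let $p_0$ be the density of $z$ under a uniform input. Define

$$\iota(U,z)=\log\frac{\varphi(z-\sqrt t\,U)}{p_0(z)},\qquad mI(t)=\mathbb E\,\iota(U,z).$$

By the I-MMSE formula, $I'(t)\ge c$ on $[1/6,1/4]$. Given a margin $\lambda\ge1$, the *type* of the block is *high* if $\iota(U,z)\ge\log S+\lambda$, *low* if $\iota(U,z)\le\log S-\lambda$, and *middle* otherwise. Averaged over the codebook, the law of the type does not depend on $v$.

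**Lemma 4.5.** *The following hold, with probabilities taken over the codebook as well.*

1. *$\mathbb P(\text{middle})\le C\lambda/\sqrt m$, and $\mathbb P(|\iota(U,z)-mI(t)|>y\sqrt m)\le2e^{-y^2/2}$.*
2. *A decoder that sees $(\mathcal C,z)$ can decide whether the block is high, and recover $v$ when it is, with error probability at most $qe^{-\lambda}$.*
3. *The law of $(\mathcal C,z)$ restricted to the low event is within $e^{-\lambda/2}$, in $L^1$, of a measure that has the same mass and does not depend on $v$.*
4. *There is a function $h(z)\in[-1,1]^m$, depending on $t$ but not on $v$, such that $\mathbb E\big\|\mathbb E[(U-h(z))\mathbf 1_{\rm low}\mid\mathcal C,v,z]\big\|\le2\sqrt m\,e^{-\lambda/2}$.*

Proof A.5. A high block thus reveals its symbol, and a low block erases it. In a middle block, information about the symbol can reduce the squared error by order $m$.

We let the $N$ symbols be linear measurements of a Gaussian vector. Its dimension is chosen so that the high blocks leave about $\sqrt N$ directions undetermined. Then about $\sqrt N$ weights determine all the symbols at once, and they do so linearly. When $N\approx m\approx\sqrt n$, about $n^{1/4}$ weights help in about $n^{1/4}$ middle blocks, for a total gain of $n^{3/4}$. The next lemma makes this precise.

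**Lemma 4.6.** *Let $n$ be large, let $N$ be an integer with $\ell^{11}\le N\le\sqrt n/\ell^6$, and let $d=\lceil6\ell\sqrt N\rceil$. Then*
$$\Delta_n(\mathcal S_{4d+1})\ge c\sqrt{Nn}/\ell^3.$$

Proof A.6. For small $M$, a single block suffices.

**Lemma 4.7.** *For large $n$ and all $M\ge2$, we have $\Delta_n(\mathcal E_M)\ge c\min\{\sqrt n\log M,\ n\}$.*

Proof A.7. In particular, for fixed $B$ and $\log M\le\sqrt n$, A3 is optimal up to a constant.

### 4.3 The Price of Stacking

**Theorem 4.2.** *For all sufficiently large $n$, all $M\ge2$, and all $B\ge1$,*

$$\frac{c}{\log^7n}\,\min\{M\sqrt n,\ n^{3/4}\}\ \le\ \Delta_n(\mathcal S_M)\ \le\ CB^2\min\{M\sqrt n\log n,\ n^{3/4}\sqrt{\log M}\}.$$

The upper bound is Theorem 4.1. For the lower bound, let

$$N=\big\lfloor\min\{M^2/(900\ell^2),\ \sqrt n/\ell^6\}\big\rfloor.$$

If $N\ge\ell^{11}$, then $4d+1\le30\ell\sqrt N\le M$, and Lemma 4.6 gives $c\min\{M\sqrt n/\ell^4,\ n^{3/4}/\ell^6\}$. Otherwise $M\le31\ell^{13/2}$, and the bound $c\sqrt n$ from Lemma 4.7 suffices.

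**Remark 4.2 (Comparison with affine estimators).** For affine estimators, the price of model selection aggregation remains of order $\log M$ (Bellec, 2018). For arbitrary estimators, both prices grow by a power of $n$. Convex aggregation also stays polynomially harder than model selection: with $M=n$ candidates, the two prices are about $n^{3/4}$ and $n^{1/2}$.

## 5 Related Works

Stacking goes back to Wolpert (1992) and Breiman (1996). Nemirovski (2000) formulated the aggregation problems and introduced the splitting of a Gaussian observation into independent copies. The optimal rates for fixed candidates are due to Tsybakov (2003); see Bunea et al. (2007) for Gaussian regression. Rigollet and Tsybakov (2012) discuss the passage from fixed functions to estimators.

Aggregation without splitting was developed for projection estimators by Leung and Barron (2006), and for affine estimators by Dalalyan and Salmon (2012), Dai et al. (2014) and Bellec (2018). Bellec and Zhang (2021) analyze selection by Stein's unbiased risk estimate under a Lipschitz assumption. Baraud et al. (2014) allow arbitrary estimators, with a leading constant above one and a remainder that depends on their approximation by given linear spaces. For the binary symmetric channel, Ordentlich (2020) matches the better of two arbitrary denoisers, with vanishing excess loss per symbol, by adding a small amount of noise. That is the closest precedent for our use of small perturbations.

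The first step of Eq. 2 is Nemirovski's splitting with unequal variances, also used in the coupled bootstrap of Oliveira et al. (2024). Lemma 4.1 follows the analyses of mirror averaging (Juditsky et al., 2008) and exponentiated gradient (Kivinen and Warmuth, 1997). The continuous prior in A1 follows Hazan et al. (2007), and the mixing step is the fixed-share update of Herbster and Warmuth (1998). Our addition is the change of measure that turns these tools into a guarantee at the original noise level.

The code in Lemma 4.5 is the binning construction of Wyner (1975), and its analysis is the standard threshold decoding and soft covering argument (Han and Verdú, 1993; Cuff, 2013). The width of its transition reflects channel dispersion (Polyanskiy et al., 2010).

## 6 Conclusion

We determined, up to logarithmic factors, the price of stacking polynomially many arbitrary bounded estimators under Gaussian noise of known level. We also gave a black-box algorithm that attains this price in polynomial time.

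The exact logarithmic factors remain open, as does the dependence on $\log M$ when $M$ is superpolynomial. We also do not know whether fewer than $\sqrt n$ runs of each candidate suffice.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

We have

$$\mathrm{KL}(\rho\|\nu')=\mathrm{KL}(\rho\|\nu)+\eta\int s\,d\rho+\log\int e^{-\eta s}d\nu .$$

For the quadratic score, $\mathbb E\int s\,d\rho=-R$. For the linear score, convexity gives $\mathbb E\int s\,d\rho\le-R$. By Jensen's inequality, it remains to show that $\int\mathbb Ee^{-\eta s}d\nu\le e^{\eta\varepsilon}$.

Put $u=p_\beta-\bar p$ and $a=-2\eta\langle u,\bar p-\mu\rangle$. Then $\|u\|\le2B$, $\int a\,d\nu=0$, and $\mathbb Ee^{2\eta\langle u,y-\mu\rangle}\le e^{4\eta^2\|u\|^2}$.

For the quadratic score, we have $a^2\le16\eta^2B^2\|u\|^2\le\eta(1-4\eta)\|u\|^2$ and $|a|\le2/5$. Therefore

$$\mathbb Ee^{-\eta s}\le e^{a-\eta(1-4\eta)\|u\|^2}\le e^{a-a^2}\le1+a,$$

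and the integral is at most one.

For the linear score, $\mathbb Ee^{-\eta s}\le e^{a+16\eta^2B^2}$. As $\beta$ varies, $a$ stays in an interval of length $8\eta B^2$. Hoeffding's lemma gives $\int e^ad\nu\le e^{8\eta^2B^4}$, so the integral is at most $e^{24\eta^2B^4}$. ∎

### A.2 Proof of Lemma 4.2

Let $w=u/(1+u)$. By concavity of the logarithm, the densities satisfy

$$\log\nu\ge(1-w)\log\frac{(1-\alpha)\nu'}{1-w}+w\log\frac{\alpha\pi}{w}.$$

Integrating against $\rho$ and multiplying by $1+u$ gives

$$(1+u)\mathrm{KL}(\rho\|\nu)\le\mathrm{KL}(\rho\|\nu')+u\,\mathrm{KL}(\rho\|\pi)+\log\frac{1-w}{1-\alpha}+u\log\frac w\alpha .$$

The last two terms are at most $2\alpha$ and $u^2/\alpha$, respectively. ∎

### A.3 Proof of Lemma 4.3

Let $\nu_T$ be the final weights when the algorithm uses $T$ rounds. Let $R_T$ be their regret at $Z_0$, and let $F_T=\mathrm{KL}(\rho\|\nu_T)$. Since $\nu_T\ge\alpha\pi$, we have $0\le F_T\le H+\log(1/\alpha)$.

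These quantities are functions of $(Z_0,g_1,g_2,\dots)$. A tilde denotes the same function evaluated at $(Z_1,g_2,g_3,\dots)$. The laws of these two sequences differ only in the first entry. Hence $\mathbb E\tilde G=\mathbb E[\omega G]$ for every bounded $G$, where $\omega=\omega(Z_0)$ is the density of $\mathcal N(x,(1+1/n)I_n)$ with respect to $\mathcal N(x,I_n)$. A Gaussian integral and Bernoulli's inequality give

$$\mathbb E(\omega-1)^2=(1-n^{-2})^{-n/2}-1\le1/n .$$

The update rule does not depend on the round. Therefore $\nu_{T+1}=(1-\alpha)\nu'+\alpha\pi$, where $\nu'$ is the exponential update of $\tilde\nu_T$ at $(Z_1,y_1)$. The label $y_1$ is independent of $(Z_1,g_2,g_3,\dots)$, so Lemma 4.1 applies conditionally on that sequence. Using Lemma 4.2 with $u=(\omega-1)_+$, and then Lemma 4.1,

$$\begin{aligned}
\mathbb E\tilde F_{T+1}=\mathbb E[\omega F_{T+1}]&\le\mathbb E\,\mathrm{KL}(\rho\|\nu')+\frac{H+3}{\sqrt n}\\
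&\le\mathbb E\tilde F_T-\eta\,\mathbb E\tilde R_T+\eta\varepsilon+\frac{H+3}{\sqrt n}.
\end{aligned}$$

Sum over $T=0,\dots,Q-1$. Since $\tilde F_0=H$, $\tilde F_Q\ge0$ and $Q\ge\sqrt n$,

$$\frac1Q\sum_{T<Q}\mathbb E\tilde R_T\le\varepsilon+\frac{2H+3}{\eta\sqrt n}.$$

Finally, $|R_T|\le4B^2$ gives $\mathbb ER_T-\mathbb E\tilde R_T=\mathbb E[(1-\omega)R_T]\le4B^2/\sqrt n$. ∎

### A.4 Proof of Lemma 4.4

Let $\bar b=\mathbb E[b\mid Z]$. For $u\in\mathbb R^k$, let $G(u)$ be the estimator whose $j$th block is

$$\mathbb E[X_j\mid Z]+\frac\chi\kappa\,D_j\,\langle\Gamma_j,u-\bar b\rangle .$$

Take as candidates $G(0),G(ke_1),\dots,G(ke_k)$. At each of these arguments, $|\langle\Gamma_j,u-\bar b\rangle|\le2k\gamma$. By the definition of $\chi$, the correction to $\mathbb E[X\mid Z]$ then has squared norm at most $n/4$. Thus every candidate has norm at most $\sqrt n$.

The map $G$ is affine, so $G(b)$ is the convex combination of the candidates with weights $1-\sum_ib_i/k$ and $b_1/k,\dots,b_k/k$. By Eq. 1,

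$$\Delta_n(\mathcal S_{k+1})\ge\sum_j\mathbb E\Big[\chi\|D_j\|^2\Big(\frac2\kappa-\frac{\operatorname{Var}(W_j\mid Z)}{\kappa^2}\Big)\Big]\ge\frac1\kappa\,\mathbb E\Big[\chi\sum_j\|D_j\|^2\Big].\qquad∎$$

### A.5 Proof of Lemma 4.5

*Part 1.* The variable $\iota(U,z)$ is a sum of $m$ independent copies of $\log(1+\tanh(t+\sqrt t\,g))$, where $g$ is standard Gaussian. This function of $g$ is 1-Lipschitz, and its variance is bounded below for $t\in[1/6,1/4]$. The claims follow from the Berry–Esseen theorem and Gaussian concentration.

*Part 2.* The decoder looks for a codeword $U'$ with $\iota(U',z)\ge\log S+\lambda$. Every unsent codeword is independent of $z$ and satisfies $\mathbb E[e^{\iota(U',z)}\mid z]=1$. By Markov's inequality, some unsent codeword passes the threshold with probability at most $qS\cdot e^{-\lambda}/S$.

*Parts 3 and 4.* For a vector-valued function $\phi(U,z)$ with $\|\phi\|\le1$, define

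$$A_v\phi(z)=\frac1S\sum_s\big(e^{\iota}\,\mathbf 1\{\iota\le\log S-\lambda\}\,\phi\big)(U_{v,s},z),\qquad\bar A\phi(z)=\mathbb E_{\mathcal C}A_v\phi(z).$$

Given $\mathcal C$ and $v$, the measure $\mathbb E[\phi\,\mathbf 1_{\rm low};\,z\in dz]$ has density $p_0A_v\phi$. For fixed $z$, the summands are independent, and $e^{\iota}\le Se^{-\lambda}$ wherever they are nonzero. Hence

$$\mathbb E_{\mathcal C}\|A_v\phi(z)-\bar A\phi(z)\|^2\le e^{-\lambda},\qquad\text{so}\qquad\mathbb E_{\mathcal C}\int\|A_v\phi-\bar A\phi\|\,p_0\le e^{-\lambda/2}.$$

The function $\bar A\phi$ does not depend on $v$, so taking $\phi=1$ proves Part 3. For Part 4, let $h=\bar AU/\bar A1$, with $h=0$ where the denominator vanishes. Then $\phi=(U-h(z))/(2\sqrt m)$ satisfies $\|\phi\|\le1$ and $\bar A\phi=0$. ∎

### A.6 Proof of Lemma 4.6

Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

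For random variables bounded by a fixed power of $n$, write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|$ is negligible. This relation is preserved by products, sums over blocks, and conditional expectations. By Markov's inequality, if such a variable is w.o.p. below a deterministic bound, then so is any of its conditional expectations, up to a negligible amount.

**Step 1: The prior.** Use $N$ blocks of length $m=\lfloor n/N\rfloor$, and set the remaining coordinates of $X$ to zero. The alphabet is the grid $e^{-\ell^2}\mathbb Z\cap[-n,n]$. Let

$$\lambda=3\ell^2,\qquad S=\lceil e^{mI(1/5)}\rceil,\qquad t_\pm=\tfrac15\pm\ell/\sqrt m .$$

The errors in Parts 2–4 of Lemma 4.5 are then negligible.

Block $j$ has its own codebook $\mathcal C_j$ and its own parameter $t_j$, uniform on $[t_-,t_+]$. Let $p$ be the probability that a block is high, and let

$$r=\max\{0,\lfloor Np-\ell\sqrt N\rfloor\}.$$

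Let $E$ be a set of $2d$ additional indices. Independently draw $\theta\sim\mathcal N(0,I_{r+d})$ and $a_j\sim\mathcal N(0,I_{r+d}/d)$ for $j\in[N]\cup E$. Put $w_j=\langle a_j,\theta\rangle$.

For $j\in[N]$, the symbol $v_j$ is the grid point nearest to $w_j$, so $|v_j-w_j|\le e^{-\ell^2}$ w.o.p. Block $j$ sends $v_j$ using a codeword $U_j$, and $X_j=\sqrt{t_j}\,U_j$. Thus $\|X\|\le\sqrt n/2$. The vector $b$ has $k=4d$ entries, namely the fractional parts

$$b_{i,e}=\operatorname{frac}\Big(\frac{w_i}{5\ell}+\frac e2\Big),\qquad i\in E,\quad e\in\{0,1\}.$$

The *design* consists of the codebooks, the $t_j$ and the $a_j$. We apply Lemma 4.4 to each realization of the design and then average. Accordingly, conditioning on $Z$ includes conditioning on the design. A quantity is *observable* if it is a function of $Z$ and the design.

**Step 2: Counting the types.** The types are i.i.d. and independent of $(\theta,(a_j))$. Since $N/m\le C\ell^{-12}$, the expected number of middle blocks is at most $C\ell^2N/\sqrt m\le C\sqrt N/\ell^4$. Put $K=\sqrt N/\ell^{7/2}$, and note that $K\ge\ell^2$. The Chernoff and Hoeffding bounds give, w.o.p.,

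$$\#\text{middle}\le K,\qquad\#\text{high}\ge r,\qquad\#\text{high}+\#\text{middle}\le r+3\ell\sqrt N\le r+d/2. \tag{3}$$

**Step 3: Every symbol is affine in $b$.** Let $J$ consist of the first $r$ high blocks. Let $A_J$ and $A_E$ be the matrices with rows $a_j$ for $j\in J$ and $j\in E$. Let the $d$ columns of $O$ be an orthonormal basis of $\ker A_J$. With $u_j=\langle a_j,A_J^\dagger w_J\rangle$, we have

$$w_j-u_j=\langle O^\top a_j,\ O^\top\theta\rangle .$$

For $j\in J$, the vector $O^\top a_j$ is zero. Given $J$ and $A_J$, the other vectors $O^\top a_j$ are independent $\mathcal N(0,I_d/d)$. Hence $|w_j-u_j|\le\ell$ for all $j$, w.o.p.

By (F2), the $2d\times d$ matrix $A_EO$ has smallest singular value at least $1/4$ w.o.p. On that event $O^\top\theta=(A_EO)^\dagger(w_E-u_E)$, so for $j\in[N]$,

$$w_j=u_j+\langle\gamma_j,\ w_E-u_E\rangle,\qquad\gamma_j=\big((A_EO)^\dagger\big)^{\!\top}O^\top a_j. \tag{4}$$

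Given $J$, $A_J$ and $A_E$, each $\gamma_j$ is a centered Gaussian vector with covariance at most $16I/d$. Thus $\|\gamma_j\|_\infty\le\ell/\sqrt d$ w.o.p.

By Part 2 of Lemma 4.5, the set $J$ and the symbols $v_J$ coincide w.o.p. with observable quantities. The same then holds for $\gamma_j$ and for $\hat u_j=\langle a_j,A_J^\dagger v_J\rangle$. Since $r+d\le2N$, we have $\sqrt{r+d}-\sqrt r\ge d/(2\sqrt{2N})\ge2\ell$. Fact (F2) therefore gives $\|A_J^\dagger\|\le\sqrt d/\ell$ w.o.p., so $\hat u_j-u_j$ is negligible w.o.p.

For each $i\in E$, choose $e(i)\in\{0,1\}$ such that

$$\hat b_i:=\operatorname{frac}\big(\hat u_i/(5\ell)+e(i)/2\big)\in[1/4,3/4].$$

W.o.p. we have $|w_i-\hat u_i|/(5\ell)<1/4$, so the fractional part does not wrap around. This gives

$$w_i-\hat u_i=5\ell\,\big(b_{i,e(i)}-\hat b_i\big).$$

Substituting into Eq. 4, we obtain observable $o_j\in\mathbb R$ and $\Gamma_j\in\mathbb R^k$ such that

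$$v_j\approx o_j+\langle\Gamma_j,b\rangle,\qquad\|\Gamma_j\|_\infty\le\gamma:=5\ell^2/\sqrt d,\qquad|v_j-\hat u_j|\le2\ell\ \text{ w.o.p.} \tag{5}$$

Here we set $o_j$, $\hat u_j$ and $\Gamma_j$ to zero if the decoder finds fewer than $r$ high blocks, if the bound on $\Gamma_j$ fails, or if $|o_j|+|\hat u_j|>n^2$. These events are observable and have negligible probability.

Define $W_j$ and $D_j$ as in Lemma 4.4, and let $\kappa=5\ell^2$. By Eq. 5,

$$D_j\approx\sqrt{t_j}\operatorname{Cov}(U_j,v_j\mid Z),\qquad\max_j\operatorname{Var}(W_j\mid Z)\le\kappa\ \text{ w.o.p.} \tag{6}$$

**Step 4: The covariances are large on average.** Fix $j$. Let $V(t)=\mathbb E\operatorname{Var}(v_j\mid Z)$ when $t_j$ is set to $t$ and the rest of the design remains random. Apply (F1) to block $j$, conditionally on the rest of the design and the other blocks of $Z$. Since $t_j$ is uniform on $[t_-,t_+]$,

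$$\mathbb E\|\operatorname{Cov}(U_j,v_j\mid Z)\|^2=\frac{V(t_-)-V(t_+)}{t_+-t_-}.$$

We have $\pm(mI(t_\pm)-\log S)\ge c\ell\sqrt m$, which is much larger than $\lambda$. By Part 1 of Lemma 4.5, block $j$ is w.o.p. high at $t_+$ and w.o.p. low at $t_-$. By Part 2, $V(t_+)$ is negligible.

To bound $V(t_-)$ from below, reveal all the types, and reveal $w_i$ for every block $i$ that is not low. This can only reduce the estimation error. Given $\theta$ and the $a_i$, the blocks are independent. By Part 3, we may replace the law of each low block by one that does not depend on its symbol, at negligible cost in total variation. Because $|v_j|\le n$, the effect on the estimation error is negligible. So is the effect of replacing the target $v_j$ by $w_j$.

In the modified experiment, the only information about $\theta$ is the list of revealed linear measurements. The conditional variance of $w_j$ is therefore $\|Pa_j\|^2$, where $P$ projects onto their common kernel. When block $j$ is low, $P$ is independent of $a_j$. By Eq. 3, its rank is at least $d/2$ w.o.p. Hence $V(t_-)\ge1/2-o(1)$.

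Together with Eq. 6 and $t_j\ge1/6$, this yields

$$\mathbb E\sum_j\|D_j\|^2\ge cN\sqrt m/\ell. \tag{7}$$

**Step 5: The covariances are rarely too large.** Let $\bar v_j=\mathbb E[v_j\mid Z]$, and let $h_j$ be the function in Part 4 of Lemma 4.5, evaluated on block $j$. Since $h_j$ is observable,

$$\operatorname{Cov}(U_j,v_j\mid Z)=\mathbb E[(U_j-h_j)(v_j-\bar v_j)\mid Z].$$

We split this expectation according to the type of block $j$.

- *High.* By Part 2, there are an observable indicator $\hat I_j$ and an observable symbol $\hat v_j$ with $\mathbf 1_{\rm high}\approx\hat I_j$ and $\hat I_jv_j\approx\hat I_j\hat v_j$. Conditioning on $Z$ gives $\hat I_j\bar v_j\approx\hat I_j\hat v_j$. Hence $\mathbf 1_{\rm high}(v_j-\bar v_j)\approx0$.
- *Low.* Condition further on $v_j$. The other blocks then carry no information about $U_j$, so this contribution is $\approx0$ by Part 4.
- *Middle.* We have $\|U_j-h_j\|\le2\sqrt m$, and Eq. 5 gives $|v_j-\bar v_j|\le5\ell$ w.o.p.

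Let $\psi_j=\mathbb P(\text{block }j\text{ is middle}\mid Z)$. Since $\sqrt{t_j}\le1/2$, the three cases show that $\|D_j\|\le5\ell\sqrt m\,\psi_j$ w.o.p., up to a negligible amount. By Eq. 3,

$$\sum_j\psi_j^2\le\sum_j\psi_j=\mathbb E[\#\text{middle}\mid Z]\le K+1\quad\text{w.o.p.}$$

Therefore, for large $n$, w.o.p.

$$\sum_j\|D_j\|^2\le30\ell^2mK\le\frac{30\,n}{\ell^{3/2}\sqrt N}\le\frac{n}{256\,d}=\frac{n\kappa^2}{16k^2\gamma^2}.$$

With Eq. 6, this shows that $\chi=1$ w.o.p. Lemma 4.4 and Eq. 7 now give

$$\Delta_n(\mathcal S_{4d+1})\ge\frac{cN\sqrt m}{\ell^3}\ge\frac{c\sqrt{Nn}}{\ell^3}.\qquad∎$$

### A.7 Proof of Lemma 4.7

By monotonicity in $M$, we may assume that $\log M\le\sqrt n$. Use one block of length $m=n$ and a symbol $v$ uniform on $[M]$. Let

$$\lambda=2\sqrt n,\qquad S=\lceil e^{nI(1/5)}\rceil,\qquad t_\pm=\tfrac15\pm A/\sqrt n .$$

Fix a small absolute constant $\delta>0$. By Part 1 of Lemma 4.5, for a large enough constant $A$, the block is high at $t_+$ and low at $t_-$, each with probability at least $1-\delta$.

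At $t_+$, Part 2 recovers $v$ with error probability at most $2\delta$. Fano's inequality then gives $H(v\mid\mathcal C,z)\le\frac14\log M$.

At $t_-$, Part 3 shows that the joint law of $v$ and $(\mathcal C,z)$ is within $2\delta$, in total variation, of the product of its marginals. There is thus a uniform $v'$, independent of $(\mathcal C,z)$, with $\mathbb P(v\ne v')\le2\delta$. By Fano's inequality again,

$$H(v\mid\mathcal C,z)\ge H(v'\mid\mathcal C,z)-H(v'\mid v)\ge\tfrac34\log M .$$

The mutual information therefore grows by at least $\frac12\log M$ over an interval of length $2A/\sqrt n$. By (F1), there are a $t\in[t_-,t_+]$ and a codebook for which

$$\mathbb E\big\|\mathbb E[U\mid z,v]-\mathbb E[U\mid z]\big\|^2\ge\frac{\sqrt n\log M}{2A}.$$

Take $X=\sqrt t\,U$, the candidates $f_i(z)=\mathbb E[X\mid z,v=i]$, and $\beta=e_v$. The right-hand side of Eq. 1 equals $t$ times the expectation above, which proves the lemma. ∎
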